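# Representation Theorems for Rational Dependence Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the postulates of rational reasoning, that is, of entailment via ranked models, for logics with team semantics. Rational Monotony is too weak: for propositional dependence logic, no set of postulates with at most three antecedents each characterizes ranked entailment. We give a finite system with at most four antecedents per postulate, System R₄. It characterizes ranked entailment in every compact logic with ⊤, ⊥, conjunction and definable global disjunction.

For propositional team logics that have the empty team property and are closed under classical substitution, we prove a trichotomy. The number of antecedents needed is two, four or unbounded, and it is bounded exactly when the logic is at least as expressive as dependence logic.

For first-order dependence logic, no finitary postulates characterize cumulative, preferential or ranked entailment. Infinitary postulates whose size is bounded independently of the vocabulary do so if and only if there is an extendible cardinal.

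## 1 Introduction

An agent who reasons about a database has expectations about a whole set of records, for instance that one attribute normally determines another. Team semantics (Väänänen 2007) supplies a language for such statements. The theory of Kraus, Lehmann and Magidor (1990) (KLM) supplies a meaning for "normally". We study their combination when plausibility comes in degrees, which is the setting of rational closure and of lexicographic inference.

For classical logic, this setting is governed by the representation theorem of Lehmann and Magidor (1992), whose characteristic postulates are Or and Rational Monotony. Neither transfers to teams. Sauerwald and Kontinen (2024) and Sauerwald, Meier and Kontinen (2025) showed that preferential team logics violate Or, and Rational Monotony is stated with a negation that these logics lack. Kontinen, Meier and Sauerwald (2026) (KMS) then proved a representation theorem at the weakest level: System C captures cumulative models for propositional dependence logic. They name stronger forms of reasoning, and other team-based logics, as the next steps.

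Ranked representations without negation are known from choice theory (Arrow 1959; Richter 1966) and from belief revision (Delgrande and Peppas 2015; Delgrande, Peppas and Woltran 2018; Falakh, Rudolph and Sauerwald 2021). These results assume that the set of minimal models of each premise is given or definable. In dependence logic, this assumption already fails when a team of two valuations is more plausible than its proper subteams. An entailment relation reveals only the downward closure of the minimal teams, so part of the ranking is hidden. As we will see, this changes the postulates.

**Contributions.** We introduce System R₄, which adds two rules to System C. The *arity* of a postulate is the number of inequivalent formulas that it mentions to the left of |∼. We show the following results.

- **Representation Theorem for Disjunctive Logics** (Theorem 13). System R₄ characterizes ranked entailment in every compact logic with ⊤, ⊥, conjunction and definable global disjunction. This covers propositional and extended modal dependence logic, as well as intuitionistic logic.
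- **Trichotomy for Propositional Team Logics** (Theorem 15). Consider a propositional team logic that has the empty team property and is closed under classical substitution. If it is at least as expressive as dependence logic, System R₄ is complete, even without global disjunction. The optimal arity is then two if all properties containing the empty team are definable, and four otherwise. In all remaining cases no bounded arity suffices.
- **Limit for First-Order Dependence Logic** (Theorem 22). The theorem of KMS fails at first order. Cumulative, preferential or ranked entailment can be axiomatized, over all vocabularies, by postulates of size below κ exactly when there is an extendible cardinal at most κ.

Among the propositional team logics considered, dependence logic is therefore the weakest one whose rational reasoning has an axiomatization of bounded arity.

## 2 Preliminaries

**Team Semantics.** For a non-empty finite set N of variables, 𝔸(N) is the set of valuations over N. A *team* is a subset of 𝔸(N), and a *property* is a set of teams. PL-formulas are built from literals, ⊤ and ⊥ by ∧ and ∨.

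A team satisfies a literal if all its members do. Every team satisfies ⊤, only ∅ satisfies ⊥, and ∧ has its usual meaning. We have X ⊨ φ ∨ ψ if X = Y ∪ Z for some Y ⊨ φ and Z ⊨ ψ. This logic is called TPL. For each team X, some PL-formula Θ(X) is satisfied exactly by the subteams of X.

**Propositional Dependence Logic (PDL).** PDL adds atoms =(ā, b). They hold in X if any two members of X that agree on ā agree on b. For empty ā we write =(b).

**Proposition 1** (Yang and Väänänen 2016). *Over each N, the properties definable in PDL are exactly the downward closed properties that contain ∅.*

**Propositional Team Logics.** For a map f : 𝔸(M) → 𝔸(N) and a property P over N, let f⁻¹P = {X | f[X] ∈ P}.

**Definition 2.** A *team logic* L assigns to each N a set L(N) of formulas, interpreted on teams over N, such that:

1. L(N) contains the PL-formulas over N and is closed under ∧ and ∨, interpreted as above.
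2. The empty team satisfies every formula.
3. If P is definable in L(N) and f : 𝔸(M) → 𝔸(N), then f⁻¹P is definable in L(M).

Condition 3 is closure under classical substitution, up to equivalence. It holds for TPL and, by Proposition 1, for PDL. Since f⁻¹ commutes with ∧ and ∨, it also holds for inclusion logic and independence logic when their atoms may take classical formulas as arguments. We always mean these versions.

We say that L *extends PDL* if it defines every property that PDL defines. It is *full* if it defines every property that contains ∅.

**Generic View on Logics.** A *logic* consists of a set of formulas, a class of interpretations and a satisfaction relation. We write ⟦φ⟧ for the class of models of φ, and call such classes *definable*. Throughout, every logic has conjunction, a formula ⊤ that is always true, and a formula ⊥ that entails every formula. Models of ⊥, such as the empty team, are *trivial*. A logic is

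- *disjunctive* if for all φ, ψ some formula, written φ ⩔ ψ and called their *global disjunction*, defines ⟦φ⟧ ∪ ⟦ψ⟧;
- *compact* if, whenever every model of a set Γ satisfies a member of a set Δ, the same holds for some finite subsets of Γ and Δ;
- *finite* if it has finitely many interpretations.

In a finite logic, cl(Q) is the least definable superset of Q, and cl(x) = cl({x}). Note that cl(∅) = ⟦⊥⟧. A point x of a definable set P is *extreme* in P if P ∖ {x} is definable. We write ex(P) for the set of these points.

An extreme point of P belongs to every Q with cl(Q) = P. It is also extreme in every definable subset of P that contains it.

## 3 System R₄ and Ranked Models

An *entailment relation* |∼ is a binary relation on formulas. In a *conditional* φ |∼ ψ, the formula φ is the *antecedent*.

**System C.** This system (KLM 1990) has the following rules.

- (Ref) φ |∼ φ.
- (LLE) If φ ≡ ψ and φ |∼ γ, then ψ |∼ γ.
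- (RW) If φ |∼ ψ and ψ ⊨ γ, then φ |∼ γ.
- (Cut) If φ |∼ ψ and φ ∧ ψ |∼ γ, then φ |∼ γ.
- (CM) If φ |∼ ψ and φ |∼ γ, then φ ∧ ψ |∼ γ.

It yields (And): if φ |∼ ψ and φ |∼ γ, then φ |∼ ψ ∧ γ. Indeed, (CM) gives φ ∧ ψ |∼ γ, and one applies (Cut) twice to φ ∧ ψ ∧ γ |∼ ψ ∧ γ.

**Relational Models.**

**Definition 3.** A *cumulative model* ⟨S, ℓ, ≺⟩ has a set S of states, a set ℓ(s) of interpretations for each state s, and a binary relation ≺ on S. Let S(φ) = {s | ℓ(s) ⊆ ⟦φ⟧}. Each S(φ) must be *smooth*: for each of its non-minimal members s, it has a minimal member t with t ≺ s. The model *induces* the relation in which φ |∼ ψ holds if all minimal members of S(φ) lie in S(ψ).

The model is *preferential* if all labels are singletons and ≺ is a strict partial order. It is *ranked* if, in addition, there is a map r from S to a linear order such that s ≺ t exactly when r(s) < r(t).

An entailment relation is cumulative, preferential or ranked if a model of that kind induces it. In a ranked model with S(φ) ≠ ∅, we write r(φ) for the common rank of the minimal members of S(φ).

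**System R₄.** We need a way to say, without negation, that some normal model of φ has a given property.

**Definition 4.** For a class P of interpretations, write φ ◁ P if there are formulas γ and δ with

φ |∼ γ,  φ |≁ δ,  and  ⟦γ⟧ ∖ ⟦δ⟧ ⊆ P.

We abbreviate φ ◁ ⟦ψ⟧ by φ ◁ ψ. For n ≥ 2, *System Rₙ* is System C together with:

- (Con) If φ ◁ ψ, then ψ |≁ ⊥.
- (RMₙ) If φ₁ ◁ φ₂, …, φₙ₋₁ ◁ φₙ and φₙ ◁ ⟦φ₁⟧ ∖ ⟦ε⟧, then φ₁ |≁ ε.

In classical logic, given System C, φ ◁ ψ just means φ |≁ ¬ψ. Then (RM₂) with φ₁ = φ and φ₂ = φ ∧ ψ is *Rational Monotony*: if φ |∼ ε and φ |≁ ¬ψ, then φ ∧ ψ |∼ ε. The rules (RMₙ) adapt the congruence axiom of Richter (1966) and the acyclicity scheme of Delgrande and Peppas (2015).

**Proposition 5.** *Every ranked relation satisfies System Rₙ for all n.*

*Proof.* (Ref), (LLE) and (RW) are immediate. If φ |∼ ψ, then S(φ) and S(φ ∧ ψ) have the same minimal members. This gives (Cut) and (CM).

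If φ ◁ P, then some minimal state s of S(φ) has its label in ⟦γ⟧ ∖ ⟦δ⟧. This label is non-trivial and lies in P. In particular, φ ◁ ψ implies r(ψ) ≤ r(φ).

[Con.] Take such a state s for P = ⟦ψ⟧, and suppose ψ |∼ ⊥. The minimal states of S(ψ) have trivial labels, so they lie in S(φ). Hence r(φ) = r(ψ), and s is minimal in S(ψ). This contradicts the non-triviality of its label.

[RMₙ.] We have r(φₙ) ≤ r(φ₁), and some state of rank r(φₙ) satisfies φ₁ but not ε. This state is minimal in S(φ₁). ∎

**Classes of Entailment Relations.** A *postulate* is a disjunction of conditionals and negated conditionals. Its *size* is the number of disjuncts, and its *arity* is the number of its antecedents up to equivalence. A rule is identified with the set of its instances, so System Rₙ has arity n. A set of postulates *axiomatizes* the class of relations that satisfy it. We demand no uniformity of this set. Our lower bounds therefore cover rules with arbitrary side conditions on the underlying logic.

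For a team logic L, let ar(L) be the least k such that, for every N, postulates of arity at most k axiomatize the ranked relations of L(N). If there is no such k, let ar(L) = ∞.

To prove ar(L) > k, it suffices to find a relation that is not ranked but agrees, on any k antecedents, with some ranked relation. This is a standard method; see Schlechta (2004).

## 4 Representation Theorems

The result to be generalized is the following. Here (Or) derives φ ∨ ψ |∼ γ from φ |∼ γ and ψ |∼ γ.

**Proposition 6** (Lehmann and Magidor 1992). *An entailment relation for classical propositional logic is ranked if and only if it satisfies System C, (Or) and Rational Monotony.*

We first prove a representation theorem for a class of finite logics. We then apply it to disjunctive logics and to team logics, and finally turn to first order.

### 4.1 Tame Logics

**Definition 7.** A finite logic is *tame* if

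- (T1) P = cl(ex(P)) for every definable P, and
- (T2) cl(x) ∪ cl(y) is definable for all interpretations x and y.

Condition (T1) characterizes convex geometries (Edelman and Jamison 1985).

**Theorem 8.** *An entailment relation for a tame logic satisfies System R₄ if and only if it is ranked. The model can be chosen finite.*

For the proof, fix a finite logic with (T1), and a relation |∼ that satisfies System C and (Con). Following KLM and KMS, let Norm(φ) be the intersection of all ⟦γ⟧ with φ |∼ γ. By finiteness, (Ref), (And) and (RW), this is a definable subset of ⟦φ⟧, and

φ |∼ ψ if and only if Norm(φ) ⊆ ⟦ψ⟧.

A member of Norm(φ) need not be a minimal model of φ in a representing model, but an extreme member must be. We therefore put E(φ) = ex(Norm(φ)) and let V be the union of all sets E(φ). For x, y ∈ V, define

- x ≤ y if, for some φ, x ∈ E(φ) and y ∈ ⟦φ⟧;
- x < y if, for some φ, x ∈ E(φ) and y ∈ ⟦φ⟧ ∖ Norm(φ).

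These relations need not be transitive. We use three observations.

- (O1) If x ∈ E(φ) and x ∈ P, then φ ◁ P. To see this, let γ define Norm(φ) and δ define Norm(φ) ∖ {x}.
- (O2) If a member of V satisfies φ, then E(φ) ≠ ∅. Indeed, (O1) and (Con) give Norm(φ) ≠ ⟦⊥⟧, and (T1) applies.
- (O3) If x, z ∈ V and z ∈ cl(x), then x ≤ z, since z satisfies every formula that x satisfies.

A *strict cycle of length n* is a sequence x₁ ≤ x₂ ≤ … ≤ xₙ < x₁ in V.

**Lemma 9.** *If (RMₙ) holds, there is no strict cycle of length at most n.*

*Proof.* Since ≤ is reflexive, it suffices to consider length n. Choose φᵢ to witness the step that leaves xᵢ, and let ε define Norm(φₙ). By (O1),

φₙ ◁ φₙ₋₁, …, φ₂ ◁ φ₁, and φ₁ ◁ ⟦φₙ⟧ ∖ ⟦ε⟧.

Then (RMₙ) gives φₙ |≁ ε, which is false. ∎

The next lemma shows that a comparison can be hidden only when one point lies in the closure of the other.

**Lemma 10.** *Assume (T2) and (RM₄). For all x, y ∈ V, we have x ≤ y or y < x or x ∈ cl(y).*

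*Proof.* Let χ define cl(x) ∪ cl(y). This set is cl({x, y}), so its extreme points are among x and y. By (T1), x is extreme in it unless x ∈ cl(y), and y is extreme in it unless y ∈ cl(x).

Suppose x ∉ cl(y). If x ∈ Norm(χ), then x ∈ E(χ), and hence x ≤ y.

Now let x ∉ Norm(χ). By (O2) there is z ∈ E(χ), and z < x. If z ∈ cl(x), then x ≤ z < x by (O3), contrary to Lemma 9. So z ∈ cl(y) ∖ cl(x). It follows that y ≤ z and y ∉ cl(x).

Lemma 9 now excludes z < y, so y ∈ Norm(χ). Since y is extreme in ⟦χ⟧, we get y ∈ E(χ), and therefore y < x. ∎

**Lemma 11.** *Assume (T2) and (RM₄). Then there is no strict cycle.*

*Proof.* Take a shortest strict cycle x₁ ≤ … ≤ xₙ < x₁. By Lemma 9, n ≥ 5.

If x₁ ≤ x₃, there is a strict cycle of length n − 1. If x₃ < x₁, there is one of length 3. Hence x₁ ∈ cl(x₃) by Lemma 10.

If x₃ ≤ xₙ, there is a strict cycle of length 4. If xₙ < x₃, there is one of length n − 2. Hence x₃ ∈ cl(xₙ).

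Thus x₁ ∈ cl(xₙ). So every set Norm(φ) that contains xₙ contains x₁, which contradicts xₙ < x₁. ∎

The last step follows the revealed preference construction of Richter (1966).

**Lemma 12.** *If there is no strict cycle, a finite ranked model induces |∼.*

*Proof.* Take V as the set of states, each labelled by itself. Let r(y) be the number of x ∈ V from which y can be reached by a ≤-chain. Then x ≤ y implies r(x) ≤ r(y). If x < y, then x cannot be reached from y, so r(x) < r(y).

Let M be the set of minimal states of S(φ). Every x ∈ E(φ) satisfies x ≤ y for all y ∈ S(φ), so E(φ) ⊆ M. If y ∈ S(φ) ∖ Norm(φ), then (O2) gives some x ∈ E(φ), and x < y. So M ⊆ Norm(φ).

By (T1), cl(M) = Norm(φ). Consequently, M ⊆ ⟦ψ⟧ holds exactly when φ |∼ ψ. ∎

Theorem 8 follows from Proposition 5 and Lemmas 11 and 12.

### 4.2 Disjunctive Logics

**Theorem 13.** *Let |∼ be an entailment relation for a disjunctive logic.*

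*(a) It satisfies System R₄ if and only if, on each finite set of formulas, it agrees with the relation induced by some finite ranked model.*

*(b) If the logic is compact, then |∼ satisfies System R₄ if and only if it is ranked.*

*Proof.* Both "if" directions follow from Proposition 5, since each rule instance mentions finitely many formulas. Assume System R₄.

(a) Given a finite set of formulas, keep only the formulas equivalent to a combination of its members, ⊤ and ⊥ under ∧ and ⩔. Identify interpretations that agree on these formulas. This gives a finite disjunctive logic, and the restriction of |∼ to it satisfies System R₄.

This logic is tame. Condition (T2) is clear. For (T1), note that "x ∈ cl(y)" is now a partial order. If x is non-trivial and maximal in a definable set P, then P ∖ {x} is the union of ⟦⊥⟧ and the sets cl(y) with y ∈ P ∖ {x}. So x is extreme in P. Every non-trivial point of P lies in the closure of such an x, which proves (T1).

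Apply Theorem 8 and replace each label by a representative. The resulting model is finite, so it is smooth for all formulas of the original logic.

(b) If ⊤ |∼ ⊥, then all conditionals hold: φ |≁ δ would give φ ◁ ⊤, contrary to (Con). In this case the empty model induces |∼.

Otherwise, take a first-order language with a binary symbol ≼ and a unary symbol U[φ] for each formula φ. Let T be the theory stating:

- ≼ is a total preorder, and each non-empty U[φ] has a ≼-least element;
- the intersection of the U[φ] for φ ∈ Γ is included in the union of the U[ψ] for ψ ∈ Δ, whenever Γ and Δ are finite and every model of Γ satisfies a member of Δ;
- all ≼-least elements of U[φ] lie in U[ψ], if φ |∼ ψ, and the negation of this, if φ |≁ ψ.

By (a), each finite part of T has a model. It is non-empty if we include ⊤ and ⊥ among the formulas. So T has a model.

By compactness of the logic, for each element s of this model some interpretation satisfies exactly the formulas φ with s ∈ U[φ]. Use it as the label of s, and rank s by its ≼-class. This ranked model induces |∼. ∎

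**Corollary 14.** *System R₄ axiomatizes ranked entailment for PDL over finitely or infinitely many variables, for extended modal dependence logic, and for intuitionistic propositional logic over pointed Kripke models.*

*Proof.* The first two logics define exactly the finite global disjunctions of classical, respectively modal, formulas (Proposition 1; Hella et al. 2014). So they are disjunctive. They also translate into first-order logic with a unary predicate for the team, which gives compactness. Intuitionistic logic is disjunctive, and its standard translation gives compactness. ∎

### 4.3 Propositional Team Logics

We now determine ar(L) for every team logic in the sense of Definition 2.

**Theorem 15** (Trichotomy). *Let L be a team logic.*

*(a) If L is full, then System R₂ axiomatizes its ranked relations, and ar(L) = 2.*

*(b) If L extends PDL and is not full, then System R₄ axiomatizes its ranked relations, and ar(L) = 4.*

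*(c) If L does not extend PDL, then ar(L) = ∞.*

The main step is to show that every extension of PDL is tame. It rests on the following lemma: whether a team B can be excluded depends only on its superteams.

**Lemma 16.** *Let L extend PDL, let P be definable in L(N), and let B be a team with B ∉ P. Then some definable Q omits B, contains every team X with B ⊈ X, and contains every X ∈ P with B ⊆ X.*

*Proof.* Let j be the least size of a team Y over N such that Y ∉ P₀ and Y ∪ {y} ∈ P₀ for some definable P₀ and some valuation y. Put j = ∞ if there is none. Then j ≥ 1, and:

(∗) A definable property that contains a team of size at most j contains all subteams of that team.

If |B| ≥ j, fix witnesses Y, y and P₀ with |Y| = j. Let g map B onto Y and all other valuations to y. Then g⁻¹P₀ omits B and contains every proper superteam of B. In this case we may therefore replace P by g⁻¹P₀.

Let P′ be the intersection of the properties σ⁻¹P, where σ ranges over the permutations of 𝔸(N) that fix everything outside B. Then P′ is definable and omits B. It contains the same superteams of B as P.

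Every subteam Z of B in P′ has size less than j. This is clear if |B| < j. Otherwise, if |Z| ≥ j, some σ has g[σ[Z]] = Y, so Z ∉ P′. By (∗) and symmetry, the subteams of B in P′ are thus exactly those of size at most s, for some s < |B|.

By Proposition 1, the property

D = {X | the size of X ∩ B is at most |B| − 1 − s}

is definable. Let Q be defined by joining formulas for P′ and D with ∨. Counting elements shows that B ∉ Q. Since ∅ ∈ D, we have P′ ⊆ Q. Finally, if B ⊈ X, split X into min(s, |X ∩ B|) elements of X ∩ B and the rest. The first part lies in P′ and the second in D. ∎

**Proposition 17.** *If L extends PDL, then L(N) is tame for every N.*

*Proof.* [T1.] Let P be definable and C = cl(ex(P)). Suppose that P ∖ C has a member, and let B be one of maximal size. Apply Lemma 16 to C and B. Every proper superteam of B in P lies in C, so P ∩ Q = P ∖ {B}. Thus B is extreme in P, contrary to B ∉ C.

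[T2.] Let B ∉ cl(X) ∪ cl(Y). It suffices to find a definable property that contains X and Y and omits B. If B ⊈ Y, apply Lemma 16 to cl(X). The case B ⊈ X is symmetric.

Now let B ⊆ X ∩ Y, and assume |X| ≤ |Y|. Since B is non-empty, so is X. Moreover, |X ∖ Y| ≤ |Y ∖ X|. Hence some map f : 𝔸(N) → 𝔸(N) fixes X pointwise and has f[Y] = X. Then f⁻¹cl(X) contains X and Y and omits B. ∎

Proposition 17 reaches logics that Theorem 13 does not.

**Example 18.** Independence logic extends PDL but is not disjunctive. Its atoms state the following for three tuples of arguments. If u, v ∈ X agree on the first tuple, then some member of X agrees with u on the first and second tuples, and with v on the third. Dependence atoms are a special case.

By induction, a formula true in X is true in all singleton subteams of X, and in all subteams if |X| ≤ 3. Take distinct valuations u, v, w₁, w₂, w₃. Put B = {u, v} and Xᵢⱼ = B ∪ {wᵢ, wⱼ} for i < j. Each Xᵢⱼ satisfies some atom that B violates. We show by induction that every formula true in all three teams Xᵢⱼ is true in B.

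An atom that B violates requires two further combinations of values, and the three pairs wᵢ, wⱼ cannot all supply both. Literals, constants and ∧ are immediate. Suppose φ ∨ ψ holds in all Xᵢⱼ and fails in B. Then, up to symmetry, {u} and {v} both satisfy φ and neither satisfies ψ. So the φ-part of each Xᵢⱼ includes B. Since B violates φ, this part has four elements and is all of Xᵢⱼ. This contradicts the induction hypothesis.

It remains to compute the arities. The full case is essentially the classical one, and the argument goes back to Arrow (1959).

**Proposition 19.** *If L is full, then System R₂ axiomatizes its ranked relations, and ar(L) = 2.*

*Proof.* The extreme points of a property are now its non-empty members. Assume System R₂, take a strict cycle x₁ ≤ … ≤ xₙ < x₁, and let χ define {∅, x₁, …, xₙ}. By (O2), some xᵢ lies in E(χ). So does its predecessor on the cycle, since otherwise the two form a strict cycle of length 2. Hence all xᵢ lie in E(χ), and x₁ ≤ xₙ < x₁. This contradicts Lemma 9, so Lemma 12 applies.

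For the lower bound, let φ |∼ ψ hold if φ ≡ ⊤ or φ ⊨ ψ. This relation violates (Con). On each single antecedent it agrees with the empty model, or with the model in which all teams have the same rank. ∎

**Proposition 20.** *Let L extend PDL and not be full, and let |N| ≥ 2. Then some preferential relation for L(N) is not ranked but agrees, on any three antecedents, with a ranked relation.*

*Proof.* First, every definable property that contains a team {a, c} contains {a}. Suppose P₀ were a counterexample. For any non-empty team B over any set of variables, map B to a and everything else to c. The preimage of P₀ omits B and contains all proper superteams of B. By Lemma 16, the set of all teams other than B would be definable, and L would be full.

Take distinct valuations a, b, c, d, and let

X₁ = {a},  X₂ = {b},  X₃ = {a, c},  X₄ = {b, d}.

Let |∼ be induced by the preferential model on these four teams whose only preference is X₄ ≺ X₁.

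[The relation is not ranked.] Let χᵢ define the set of teams included in Xᵢ or in Xᵢ₊₁, with indices modulo 4. The team Xᵢ is a minimal state of S(χᵢ) and is ⊆-maximal in ⟦χᵢ⟧. By Proposition 1, ⟦χᵢ⟧ ∖ {Xᵢ} is definable, so χᵢ ◁ {Xᵢ}. Hence

χ₄ ◁ χ₃,  χ₃ ◁ χ₂,  χ₂ ◁ χ₁,  χ₁ ◁ ⟦χ₄⟧ ∖ ⟦Θ(X₄)⟧.

The minimal states of S(χ₄) are X₂ and X₄, so χ₄ |∼ Θ(X₄). Thus (RM₄) fails.

[Agreement on three antecedents.] Call {i | Xᵢ ⊨ φ} the *trace* of φ. Every trace is closed under the implications 3 ⇒ 1 and 4 ⇒ 2. So, for any order on the four states, the consequences of φ depend only on the closure of its minimal states under these implications. In our model this closure is the whole trace, except that the trace {1,2,4} yields {2,4}.

Give Xᵢ the rank rᵢ, where r₃ ≤ r₁ and r₄ ≤ r₂. Such a ranking agrees with |∼ on the traces ∅, {1}, {2}, {1,3} and {2,4}. The table treats the other four traces.

| Trace | Condition for agreement | Ranks (r₁, r₂, r₃, r₄) meeting the other three conditions |
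|---|---|---|
| {1,2} | r₁ = r₂ | (1,0,0,0) |
| {1,2,3} | r₂ = r₃ | (1,1,0,0) |
| {1,2,3,4} | r₃ = r₄ | (1,1,1,0) |
| {1,2,4} | r₄ < r₁ | (0,0,0,0) |

Any three antecedents miss one of these traces, and the ranking in that row agrees with |∼ on all three. ∎

Since (Or) and Rational Monotony have at most three antecedents, no reformulation of them with the same arity can be complete for PDL.

The last case uses a long cycle, as in the treatment of Horn revision by Delgrande and Peppas (2015) and Yaggie and Turán (2016).

**Proposition 21.** *If L does not extend PDL, then ar(L) = ∞.*

*Proof.* Every definable property that contains {v} and {w} contains {v, w}. Otherwise, map the valuations satisfying a variable p to v and the others to w. The preimage of the property would define =(p). The atom =(ā, b) is the ∨-disjunction, over all value assignments to ā, of the corresponding literals conjoined with =(b). So L would extend PDL.

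Let n ≥ 4, and take distinct valuations v₀, …, vₙ₋₁, with indices modulo n. A *chord* is a team {vᵢ, vⱼ} with i and j distinct and non-adjacent. If φ holds in no chord, then it holds in at most two of the singletons {vᵢ}, and two such singletons are adjacent. Define μ(φ) as follows.

- If φ holds in a chord, μ(φ) is the set of chords satisfying φ.
- If φ holds in no chord but holds in {vᵢ} and {vᵢ₊₁}, then μ(φ) = {{vᵢ₊₁}}. We say that φ has *type i*.
- Otherwise, μ(φ) is the set of singletons {vᵢ} satisfying φ.

Let φ |∼ ψ hold if μ(φ) ⊆ ⟦ψ⟧.

Any n − 1 antecedents miss some type i. Give the chords rank 0, and give {vᵢ₊₁}, {vᵢ₊₂}, …, {vᵢ₊ₙ} the ranks n, n − 1, …, 1. This model agrees with |∼ on those antecedents.

Now let φᵢ = Θ({vᵢ, vᵢ₊₁}). Then φᵢ |∼ Θ({vᵢ₊₁}) and φᵢ |≁ ⊥. In a ranked model inducing |∼, some minimal state of S(φᵢ) would be labelled by {vᵢ₊₁}. This state lies in S(φᵢ₊₁) and cannot be minimal there. Hence r(φᵢ₊₁) < r(φᵢ) for all i, which is impossible. ∎

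Theorem 15 follows from Theorem 8 and Propositions 17, 19, 20 and 21.

Inclusion logic falls under case (c). It defines exactly the union closed properties that contain ∅ (Yang 2022). It satisfies (T1), because the non-empty members of such a property that are not unions of smaller members are extreme and generate it. By Lemmas 9 and 12, the union of all Systems Rₙ axiomatizes its ranked relations.

### 4.4 First-Order Dependence Logic

Let D(τ) be first-order dependence logic over a vocabulary τ (Väänänen 2007). An interpretation is a τ-structure with at least two elements, together with a team of assignments to the variables. With fresh u and v, the formula

∃u ∃v ( =(u) ∧ =(v) ∧ ((u = v ∧ φ) ∨ (u ≠ v ∧ ψ)) )

defines φ ⩔ ψ. By Theorem 13(a), a finite set of conditionals and negated conditionals holds in a ranked model exactly when it holds in a relation satisfying System R₄. Representing a whole relation is a different matter.

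**Theorem 22.** *Let K be any one of "cumulative", "preferential" and "ranked".*

*(a) No set of postulates of finite size axiomatizes the K relations of D(τ), even for empty τ.*

*(b) Let κ be an infinite cardinal. The K relations of D(τ) are axiomatized by postulates of size less than κ, for every τ, if and only if there is an extendible cardinal λ ≤ κ.*

A cardinal λ is *extendible* if for every α > λ there are β and an elementary embedding j : V_α → V_β with critical point λ and j(λ) > α (Kanamori 2003, §23). Extendible cardinals are inaccessible. Hence ZFC, if consistent, does not prove that one exists. We use two known results.

**Proposition 23.**

*(a) (Väänänen 2007) Every existential second-order sentence is equivalent, on non-empty teams, to a sentence of dependence logic.*

*(b) (Magidor 1971) Suppose that every second-order theory has a model provided that all its subsets of size less than κ do. Then there is an extendible cardinal λ ≤ κ.*

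KLM assume compactness of the underlying logic. The next lemma shows that a form of it is necessary.

**Lemma 24.** *Let κ be regular, and let postulates of size less than κ axiomatize the K relations of a logic. If Γ ⊨ ψ, then Γ₀ ⊨ ψ for some Γ₀ ⊆ Γ of size less than κ.*

*Proof.* Let φ |∼ χ hold if Γ₀ ∪ {φ} ⊨ χ for some Γ₀ ⊆ Γ of size less than κ. Consider fewer than κ conditionals. By regularity, one set Γ₀ witnesses all those that hold. For each conditional φ |∼ χ among them that fails, choose a model of Γ₀ ∪ {φ} that violates χ. Give all chosen interpretations the same rank. This ranked model agrees with |∼ on the given conditionals.

So |∼ satisfies every postulate of the axiomatization, and some K model induces it. Since ⊤ |∼ γ for all γ ∈ Γ, the labels of its minimal states satisfy Γ, and hence ψ. Thus ⊤ |∼ ψ, which is the claim. ∎

*Proof of Theorem 22.* (a) Let Γ say, for each n, that there are at least n elements. By Proposition 23(a), some sentence ψ says that the universe is infinite. Then Γ ⊨ ψ, but no finite subset of Γ entails ψ. Apply Lemma 24 with κ = ω.

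(b) [Only if.] We use the standard reduction of second-order logic to a first-order theory and a single second-order sentence. Let T be a second-order theory. Add unary predicates A and C, a binary function p and a binary relation E. Let Γ state that:

- A is a non-empty subset of C and is closed under the functions and constants of T;
- p maps C × C injectively into C;
- every sentence of T holds in A, when relation variables range over the relations on A that are coded, via iterated pairing, by sets {c ∈ C | E(c, y)}.

These statements are first-order. By Proposition 23(a), some sentence ψ says that a subset of C is not of the form {c ∈ C | E(c, y)}.

A model of Γ that violates ψ yields a model of T on A. Conversely, any model of a subset of T extends to a model of the corresponding part of Γ that violates ψ. For this, take an infinite C ⊇ A and add its power set.

Lemma 24, applied to the regular cardinal κ⁺, now shows that T has a model if all its subsets of size less than κ⁺ do. By Proposition 23(b), there is an extendible λ ≤ κ⁺. Since λ is a limit cardinal, λ ≤ κ.

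[If.] Take all postulates of size less than λ that hold in every K relation, and let |∼ satisfy them. Let F be the set of τ-formulas. For each H ⊆ F × F of size less than λ, some K model agrees with |∼ on H. Otherwise, disagreement with |∼ on H would be one of the postulates.

Choose a limit ordinal α above λ and |F| such that V_α contains τ, F, |∼ and one such model for each H. Let j : V_α → V_β be as in the definition of extendibility. Then β is a limit ordinal too. Team satisfaction quantifies only over sets whose rank exceeds that of the structure, or ω, by a finite amount. So V_α and V_β compute satisfaction, and the notion of a K model, correctly.

The pointwise image j[F × F] lies in V_β and has size |F| < j(λ) there. By elementarity, some K model over j(τ) agrees with j(|∼) on this set.

For φ ∈ F, the formula j(φ) is φ with each symbol R replaced by j(R). Restrict all structures in the labels to the symbols j(R), and rename j(R) to R. This gives a K model over τ in which S(φ) is the former S(j(φ)). Since j(|∼) relates j(φ) to j(ψ) exactly when φ |∼ ψ, this model induces |∼. ∎

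## 5 Conclusion

We have extended the theorem of Lehmann and Magidor to compact disjunctive logics and to all team logics, in the sense of Definition 2, that extend PDL. We have also shown where such an extension becomes impossible. Table 1 collects the results.

| Logic | Complete postulates for ranked entailment | Lower bound |
|---|---|---|
| Full team logics | System R₂ | arity 2 |
| PDL, propositional independence logic | System R₄ | arity 4 |
| Compact disjunctive logics | System R₄ | arity 4 for some, such as PDL |
| Propositional inclusion logic | all Systems Rₙ together | no bounded arity |
| First-order dependence logic, all vocabularies | all sound postulates of size below the first extendible cardinal, if there is one | no smaller bound, and no bound at all if there is none |

*Table 1: Landscape of ranked entailment.*

Three questions remain. The first is whether the trichotomy has an analogue without the empty team property. The second concerns modal team logics that are not disjunctive. The third is to characterize rational closure and lexicographic inference among the relations that satisfy System R₄.
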